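# The Forgetting Spectrum of Model Collapse: The Case of Over-Parametrized Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an over-parametrized linear model is repeatedly refitted on its own labels, the ground truth reaches later generations only through a product of random projections. With $T$ samples per generation, the singular values of this product decay at $T$ exponential rates, which we call the forgetting spectrum. We determine this spectrum for Gaussian inputs with arbitrary covariance. An explicit max-min over two scalars gives every partial sum of the rates up to an error $O(\log T)$, with no dependence on the dimension or the covariance. We deduce the almost sure speed of collapse, which has a phase transition. For covariance eigenvalues $j^{-\beta}$, the number of directions lasting $n$ generations scales like $Tn^{-1/\beta}$ over a polynomial range of $n$, and the average rate tends to $-\beta\log\cos(\pi/2\beta)$.

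## 1. Introduction

*Model collapse* is the deterioration of a sequence of models, each trained on the output of the previous one (Shumailov et al., 2023). Dohmatob, Feng and Kempe (2024), henceforth DFK, introduced a regression model of it. They found that collapse needs no label noise when every generation is fitted on $T<d$ fresh inputs in $\mathbb R^d$. Each fit projects the previous model onto a random subspace, so the ground truth $w_0$ is transmitted through a product of projections $Q_n=P_n\cdots P_0$. For isotropic inputs, the squared norm of the model shrinks by a factor $T/d$ per generation.

A norm or a test error follows a single ground truth. But $Q_n$ has rank $T$ for every $n$, and it erases different directions at different speeds. This paper asks: *how many independent pieces of information about the ground truth survive $n$ generations?* The answer is given by the decay rates $\gamma_1\le\dots\le\gamma_T$ of the singular values of $Q_n$.

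**Summary of Main Contributions.**

*(1) A Formula for the Forgetting Spectrum.* For every covariance and every $d>T$, Theorem 4.1 gives
$$\sum_{k=1}^T(\epsilon-\gamma_k)_+=G(e^\epsilon)-G(0)+O(\log T),$$
with $G$ explicit and an absolute constant in the error. The left side is typically of order $T$, and measures the surviving information about $w_0$ (Proposition 3.1). Up to the same error, isotropic inputs forget fastest (Corollary 4.2).

*(2) The Almost Sure Speed of Collapse.* Theorem 4.3 finds the anisotropic replacement for the factor $T/d$, with the number of generations sent to infinity before the dimension.

*(3) Scaling Laws for Memory.* For power-law spectra, Theorem 5.1 gives the limiting distribution of the rates, their average, and the number of long-lived directions. For the spectrum $j^{-2}$ simulated by DFK, the average loss is exactly one bit per direction per generation.

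## 2. Review of Literature

**Model Collapse.** Work following DFK has mostly studied test error, for example when data accumulate (Gerstgrasser et al., 2024) or fresh labels are mixed in (Garg et al., 2025). The closest work is Wu, Yang and Sun (2026). For well-conditioned covariances and a trajectory of given length, they derive a deterministic recursion for the risk. In it, the signal along eigendirection $j$ is multiplied by $\lambda_j/(\lambda_j+\kappa)$ at each step, where $\kappa$ is an effective ridge. Such factors also approximate the expected projection (Dereziński and Rebrova, 2022). Iterating this recursion suggests the value in Theorem 4.3. However, first and second moments of $Q_nw_0$ determine neither almost sure rates nor the other singular values.

**Products of Random Matrices.** The numbers $-\gamma_k$ are Lyapunov exponents. The classical exact results use rotational invariance, which reduces the problem to a single factor (Newman, 1986). For projections this covers only $\Sigma\propto I_d$ (Forrester, 2015; Beenakker, 2025). Clark (2026) and Wang and Dai (2026) derive large-size Lyapunov spectra for a different non-invariant product, the Jacobians of random neural networks. We know of no earlier determination of the spectrum for anisotropic projections.

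**Random Determinants.** We compare $\mathbb E\log f^2$ with $\log\mathbb Ef^2$, as is done for permanent estimators (Barvinok, 1997; Rudelson and Zeitouni, 2013). Like Barvinok, we expose one Gaussian row at a time. That argument loses a constant per row. Our main technical point is that for quadratic forms in the maximal minors, the loss is $O(1/m)$ when $m$ rows remain (Lemma C.1).

## 3. Theoretical Setup

**Notations.** Put $L_T=\log(eT)$. The constants in $C$ and $O(L_T)$ are absolute. We write $f\simeq g$ for $f=(1+o(1))g$, and $f\ll g$ for $f=o(g)$. For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, $\mathrm{sv}_k$ the $k$th largest singular value, and $\wedge^k$ the matrix of $k\times k$ minors. The $T$th elementary symmetric polynomial is $e_T$.

> **Synthetic Data Chain (DFK, independent designs).** Let $1\le T<d$, and let $\Sigma$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. The designs $X_n\in\mathbb R^{T\times d}$ have iid $N(0,\Sigma)$ rows, and $E_n\sim N(0,\sigma_0^2I_T)$. All are independent. Starting from $\widehat w_0=w_0$, set
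> $$\widehat w_{n+1}=X_n^\dagger(X_n\widehat w_n+E_n).$$

With $P_n=X_n^\dagger X_n$ and $Q_n=P_n\cdots P_0$, this unrolls to
$$\widehat w_{n+1}=Q_nw_0+\sum_{m=0}^nP_n\cdots P_{m+1}X_m^\dagger E_m.\tag{1}$$

> **Forgetting Spectrum.** For $1\le k\le T$ and $\epsilon\in\mathbb R$, define
> $$\gamma_k=-\lim_{n\to\infty}\frac1n\log\mathrm{sv}_k(Q_n),\qquad \Gamma_k=\gamma_1+\dots+\gamma_k,\qquad\Gamma_0=0,$$
> $$\mathrm{Mem}(\epsilon)=\sum_{k=1}^T(\epsilon-\gamma_k)_+=\max_{0\le k\le T}(k\epsilon-\Gamma_k).$$

By the subadditive ergodic theorem, the limits exist almost surely and are deterministic, and $\frac1n\mathbb E\log\|\wedge^kQ_n\|\to-\Gamma_k$. They are finite by Lemma A.1. The right derivative of $\mathrm{Mem}$ at $\epsilon$ counts the rates that are at most $\epsilon$. The function itself has the following meaning.

**Proposition 3.1.** *Let $w_0\sim N(0,I_d)$ be independent of the designs and noises, and let $\sigma_0=e^{-n\epsilon}$. For almost every sequence of designs, held fixed, the mutual information between $w_0$ and $\widehat w_{n+1}$ is $n\,\mathrm{Mem}(\epsilon)+o(n)$.*

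## 4. Characterization of the Forgetting Spectrum

The results of this section, and Proposition 3.1, are proved in Appendix A.

### 4.1. Warm-up: Isotropic Case

For $\Sigma=I_d$, the problem reduces to products of truncated Haar matrices. Their known exponents (Forrester, 2015) are approximately $\gamma_k=\frac12\log\frac{d-k}{T-k}$ when $T-k$ is large. So the rates are widely spread even though $\mathbb EQ_n$ is a multiple of the identity. For other $\Sigma$, the contraction of a subspace depends on its position, and that position evolves along the chain.

### 4.2. Main Result I: A General Formula

For $t\ge0$, $\alpha\in[0,\pi/2]$ and $u,\rho>0$, define
$$\ell_{t,\alpha}(u)=\log\frac{|e^{i\alpha}+(1+t)u|+|e^{i\alpha}+(1-t)u|}{2},$$
$$F_{t,\alpha}(\rho)=T\log\rho+\sum_{j=1}^d\ell_{t,\alpha}(\lambda_j/\rho),\qquad G(t)=\max_{\alpha}\,\min_{\rho}F_{t,\alpha}(\rho).$$

**Theorem 4.1.** *For all $1\le T<d$, all positive definite $\Sigma$ and all $\epsilon\in\mathbb R$,*
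$$\big|\mathrm{Mem}(\epsilon)-G(e^\epsilon)+G(0)\big|\le CL_T.\tag{2}$$
*Consequently $\Gamma_k=\sup_\epsilon\{k\epsilon-G(e^\epsilon)+G(0)\}+O(L_T)$ for every $k\le T$. Moreover, for every $n\ge1$,*
$$0\le\frac1{2n}\mathbb E\log\det\big(I_d+e^{2n\epsilon}Q_n^\top Q_n\big)-\mathrm{Mem}(\epsilon)\le\frac Tn+CL_T.\tag{3}$$

By (3), the formula is accurate to $o(T)$ whenever $n$ and $T$ are both large, whatever their relative size.

To read the formula, note that $G(0)=F_{0,0}(\kappa)$, where $\kappa$ is the effective ridge defined by $\sum_j\lambda_j/(\lambda_j+\kappa)=T$. At $\alpha=0$ and $\rho=\kappa$,
$$F_{t,0}(\kappa)-G(0)=\sum_j\log_+\frac{t\lambda_j}{\lambda_j+\kappa}.$$
This would be the answer if each eigendirection simply shrank by its own factor. The angle $\alpha$ accounts for transfers between eigendirections, and the minimum over $\rho$ enforces rank $T$.

**Corollary 4.2.** *(a) For all $\Sigma$ and $k\le T$, we have $\Gamma_k\le\frac12\log\big(\binom dk/\binom Tk\big)+CL_T$. For $\Sigma=I_d$, equality holds up to $O(L_T)$.*

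*(b) The total rate is $\Gamma_T=\log e_T(\lambda_1,\dots,\lambda_d)-\frac12\log e_T(\lambda_1^2,\dots,\lambda_d^2)+O(L_T)$.*

### 4.3. Main Result II: The Speed of Collapse

Let $d,T\to\infty$ with $d/T\to\phi\in(1,\infty)$. Assume that the $\lambda_j$ stay in a compact subset of $(0,\infty)$, that their empirical law converges to $\mu$, and that $\lambda_1\to\lambda_+:=\max\operatorname{supp}\mu$. Define $\kappa$ and functions $a,b$ of $\lambda$ by
$$a=\frac{\lambda}{\lambda+\kappa},\qquad \int a\,d\mu=\frac1\phi,\qquad b=a(1-a).$$
Put $a_+=\lambda_+/(\lambda_++\kappa)$.

**Theorem 4.3.** *If $\sigma_0=0$ and $w_0\ne0$, then $\|\widehat w_n\|^{2/n}\to e^{-2\gamma_1}$ almost surely as $n\to\infty$. In the limit above,*
$$e^{-2\gamma_1}\longrightarrow\theta_\star:=\inf\Big\{x>a_+^2:\ \int\frac{b^2}{x-a^2}\,d\mu\le\int b\,d\mu\Big\}.$$

There are two phases.

- If $\int b^2/(a_+^2-a^2)\,d\mu>\int b\,d\mu$, then $\theta_\star>a_+^2$, and the model decays strictly more slowly than its mean. Isotropic inputs belong here, with $\theta_\star=1/\phi$ as in DFK.
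- Otherwise $\theta_\star=a_+^2$, and the top of the covariance spectrum sets the speed. An example is $\mu=(1-\eta)\delta_1+\eta\nu$, where $\nu$ has a triangular density on $[R,2R]$ vanishing at $2R$, with $R$ large and then $\eta$ small.

The criterion has the same form as the condensation criterion in Kingman's (1978) model of selection and mutation.

## 5. The Case of Power-Law Spectra

Now let $\lambda_j=j^{-\beta}$ with $\beta>1$, and let $T\to\infty$ with $d/T\to\infty$. Theorem 4.1 applies although the condition number diverges. Put
$$c_\beta=\frac{\pi/\beta}{\sin(\pi/\beta)}.$$
Proofs are in Appendix B.

### 5.1. Main Result III: Scaling Laws for Memory

**Theorem 5.1.** *(a) For every fixed $\epsilon$,*
$$\frac{\mathrm{Mem}(\epsilon)}T\longrightarrow\beta\log\Big(\frac1{\beta c_\beta}\max_\alpha\int_0^\infty\ell_{e^\epsilon,\alpha}(x^{-\beta})\,dx\Big).$$
*The empirical law of $\gamma_1,\dots,\gamma_T$ converges to a probability measure, whose distribution function is the right derivative of this limit.*

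*(b) The average rate satisfies*
$$\frac1T\sum_{k=1}^T\gamma_k\longrightarrow-\beta\log\cos\frac{\pi}{2\beta}.$$

*(c) If $1\ll n\ll(T/\log T)^{\beta/(\beta+1)}$, then*
$$\#\{k:\gamma_k\le1/n\}\simeq\frac{T}{c_\beta\,n^{1/\beta}}.$$

In the range of (c), giving $k$ directions a lifetime of $n$ generations takes $T\simeq c_\beta kn^{1/\beta}$ samples per generation. This agrees with the direction-by-direction guess $\gamma_k\approx\log(1+\kappa/\lambda_k)$. The guess fails in the bulk of the spectrum. For $\beta=2$ it predicts an average rate of about $0.52$, while (b) gives $\log2\approx0.69$.

## 6. Concluding Remarks

Recursive training forgets at a whole spectrum of rates, and two scalar parameters suffice to compute it for any covariance. The results are theoretical, and no experiments were run. They have two limitations. The proofs use Gaussian inputs in an essential way. The error $O(\log T)$ is also too large to resolve the very slowest power-law rates, roughly the first $T^{\beta/(\beta+1)}$.

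## Appendix A. Proofs for General Covariance

After a rotation, $\Sigma$ is diagonal. Write $X$ for one design, $P$ for its projection, and $D=\det XX^\top$. The columns $x_j\sim N(0,\lambda_jI_T)$ of $X$ are independent. For $I\subset[d]=\{1,\dots,d\}$, put $\lambda_I=\prod_{j\in I}\lambda_j$. Throughout, $c=\cos\alpha$ and $s=\sin\alpha$.

### A.1. Reduction to a Second Moment

For $|I|=k$ and $|S|=T-k$, let $[I,S]$ be the determinant of the columns of $X$ in $I$ followed by those in $S$. The minors of $P$ satisfy
$$D\det P_{IJ}=\sum_{|S|=T-k}[I,S][J,S].\tag{4}$$
Indeed, replacing $X$ by $AX$ multiplies both sides by $(\det A)^2$, so we may assume $XX^\top=I_T$ and $P=X^\top X$. The wedges $x_S$ of columns then satisfy $\sum_Sx_Sx_S^\top=\mathrm{Id}$ on $\wedge^{T-k}\mathbb R^T$. Since $[I,S]=\langle\star x_I,x_S\rangle$ for the Hodge star $\star$, the right side is $\langle x_I,x_J\rangle=\det P_{IJ}$.

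For $0\le k\le T$, define a matrix indexed by $k$-subsets, and its norm:
$$B_k(I,J)=\mathbb E\big[D^2(\det P_{IJ})^2\big],\qquad\theta_k=\|B_k\|.$$
Its entries are nonnegative, and it is positive semidefinite by the Schur product theorem. Since $\wedge^kP$ is a projection of rank $\binom Tk$,
$$\mathbf 1^\top B_k\mathbf 1=\binom Tk\theta_0.\tag{5}$$

**Lemma A.1.** *We have $0\le\log\theta_k-\mathbb E\log D^2+2\Gamma_k\le CL_T$. Subtracting the case $k=0$ gives $\Gamma_k=\frac12\log(\theta_0/\theta_k)+O(L_T)$.*

*Proof.* For $v\in\wedge^k\mathbb R^d$, put $q_h(v)=\sum_Ih_Iv_I^2$. If $J\ne J'$, flipping the sign of a column in $J\triangle J'$ preserves $D$ and the law of $X$, and flips the sign of $\det P_{IJ}\det P_{IJ'}$. Hence
$$\mathbb E\big[D^2q_h(\wedge^kP\,v)\big]=q_{B_kh}(v).\tag{6}$$
Iterating, with $D_m=\det X_mX_m^\top$,
$$\mathbb E\big[D_0^2\cdots D_n^2\,\|\wedge^kQ_n\|_F^2\big]=\mathbf 1^\top B_k^{n+1}\mathbf 1\le\binom Tk\theta_0\theta_k^n.\tag{7}$$
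Jensen's inequality and $n\to\infty$ give the first inequality of the lemma.

For the second, take a nonnegative eigenvector $B_kh=\theta_kh$ whose largest entry is $h_{I_0}=1$. By (4), $D^2q_h(\wedge^kP\,v)$ is a sum of squares of quadratic forms in the maximal minors of $X$. These minors are constant multiples of those of $X\Sigma^{-1/2}$. Whenever $q_h(v)>0$, Lemma C.1 and (6) therefore give
$$\mathbb E\log q_h(\wedge^kP\,v)\ge\log q_h(v)+\log\theta_k-\mathbb E\log D^2-CL_T.$$
In particular, $q_h$ stays positive almost surely. Iterate from the basis vector $v$ indexed by $I_0$, use $q_h(\wedge^kQ_nv)\le\|\wedge^kQ_n\|^2$, and let $n\to\infty$. ∎

### A.2. Computation of the Second Moment

**Lemma A.2.** *With $p=|I\setminus J|$ and $r=|S\setminus S'|$,*
$$B_k(I,J)=T!\,(T+2)!\sum_{S,S'}\lambda_I\lambda_J\lambda_S\lambda_{S'}\frac{p!\,r!}{(p+r+2)!},$$
*where $S,S'$ range over the $(T-k)$-subsets of $[d]\setminus(I\cup J)$.*

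*Proof.* By (4), we need $\mathbb E\,[I,S][J,S][I,S'][J,S']$, which vanishes unless $S$ and $S'$ avoid $I\cup J$. Extracting the factor $\lambda_I\lambda_J\lambda_S\lambda_{S'}$ makes all columns standard Gaussian. Each of the four sets occurs twice, so we may reorder within each set. We thus put the $T-p-r$ columns common to all four determinants in the same positions.

Condition on these columns, and project the others onto their orthogonal complement. The common columns contribute the fourth power of their volume. By Gram–Schmidt, its mean is
$$\prod_{i=p+r+1}^Ti(i+2)=\frac{T!\,(T+2)!}{(p+r)!\,(p+r+2)!}.$$
What remains is $\mathbb E\det(U,V)\det(U',V)\det(U,V')\det(U',V')$. Here the blocks are independent standard Gaussian with $p+r$ rows, $U,U'$ have $p$ columns, and $V,V'$ have $r$ columns.

Laplace expansion and Cauchy–Binet give $\mathbb E_U\det(U,V)\det(U,V')=p!\det(V^\top V')$. Also
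$$\mathbb E\det(V^\top V')^2=r!\,\mathbb E\det(V^\top V)=r!\,(p+r)!/p!.$$
So the remaining factor is $p!\,r!\,(p+r)!$. ∎

With the same range of summation, define
$$K_k^\alpha(I,J)=\sum_{S,S'}\lambda_I\lambda_J\lambda_S\lambda_{S'}\,s^{2p}c^{2r},\qquad\omega_k=\max_\alpha\|K_k^\alpha\|.$$
Since $p+r\le T$ and $\binom{p+r}{p}s^{2p}c^{2r}\le1$,
$$\frac{s^{2p}c^{2r}}{(T+2)^2}\le\frac{p!\,r!}{(p+r+2)!}\le\int_0^1x^p(1-x)^r\,dx.$$
The norm of a nonnegative matrix is increasing and convex in its entries. Hence $\theta_k/(T!\,(T+2)!)$ lies between $\omega_k/(T+2)^2$ and $\omega_k$, and Lemma A.1 yields
$$\Gamma_k=\tfrac12\log(\omega_0/\omega_k)+O(L_T).\tag{8}$$

### A.3. Reduction to Two-by-Two Matrices

Let $\Lambda(u)$ be the top eigenvalue of
$$M(u)=\begin{pmatrix}1+2cu+u^2&stu\\ stu&t^2u^2\end{pmatrix}.$$
We have $\det M=t^2u^2(c+u)^2$ and $\operatorname{tr}M\pm2\sqrt{\det M}=|e^{i\alpha}+(1\pm t)u|^2$. Therefore $\ell_{t,\alpha}=\frac12\log\Lambda$. In particular, $\ell_{t,\alpha}$ is increasing and
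$$\tfrac12\log(1+u^2)\le\ell_{t,\alpha}(u)\le\log(1+(1+t)u).\tag{9}$$
As $d>T$, the lower bound shows that $F_{t,\alpha}(\rho)\to\infty$ as $\rho\to0$ or $\infty$, uniformly in $(t,\alpha)$. So $\min_\rho F_{t,\alpha}$ is attained and is continuous in $(t,\alpha)$.

**Lemma A.3.** *For all $t\ge0$ and all $\alpha$, with the convention $0^0=1$,*
$$\frac{e^{2\min_\rho F_{t,\alpha}}}{CT^3}\le\max_{0\le k\le T}t^{2k}\|K_k^\alpha\|\le e^{2\min_\rho F_{t,\alpha}}.$$

*Proof.* By continuity, assume $t>0$ and $0<\alpha<\pi/2$. Then $\Lambda$ is a simple eigenvalue, and is smooth in $u$. Let $\rho$ be a minimizer, and put $u_j=\lambda_j/\rho$ and $u_I=\prod_{j\in I}u_j$. The matrix $\mathcal M=\bigotimes_jM(u_j)$ is indexed by all subsets of $[d]$, and
$$\mathcal M(I,J)=\sum_{S,S'\subset[d]\setminus(I\cup J)}t^{|I|+|J|}\,u_Iu_Ju_Su_{S'}\,s^{|I\triangle J|}c^{|S\triangle S'|}.\tag{10}$$
The terms with $|I|=|J|=k$ and $|S|=|S'|=T-k$ add up to $t^{2k}\rho^{-2T}K_k^\alpha(I,J)$. All terms are nonnegative, and $\rho^{2T}\|\mathcal M\|=e^{2F_{t,\alpha}(\rho)}$. This proves the upper bound.

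For the lower bound, let $(v_{j0},v_{j1})$ be the positive unit top eigenvector of $M(u_j)$, and let $v$ be the tensor product of these vectors. Expand $v^\top\mathcal Mv=\|\mathcal M\|$ using (10), and normalize the terms. This gives a probability law on quadruples $(I,J,S,S')$ under which the sites $j$ are independent. The total weight at site $j$ is
$$\Lambda(u_j)=v_{j0}^2(c+u_j)^2+(sv_{j0}+tu_jv_{j1})^2.$$
So we can sample the law by first colouring each site red or blue, in proportion to these two squares:

- A red site joins $S$ and $S'$ independently, each with probability $u_j/(c+u_j)$.
- A blue site joins $I$ and $J$ independently, each with probability $tu_jv_{j1}/(sv_{j0}+tu_jv_{j1})$.

Given the colours, $(I,S)$ and $(J,S')$ are iid.

The number of the four sets containing $j$ is the exponent of $u_j$ in (10). By first-order eigenvalue perturbation, its mean is $u_j\Lambda'(u_j)/\Lambda(u_j)$. Since $F_{t,\alpha}'(\rho)=0$, these means add up to $2T$. Thus $N=|I|+|S|$ is a sum of independent Bernoulli variables with mean $T$ and variance at most $T$.

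When such a sum has an integer mean, that mean is its most likely value (Darroch, 1964). Chebyshev's inequality gives $\mathbb P(|N-T|<2\sqrt T)\ge3/4$, so $\mathbb P(N=T)\ge3/(20\sqrt T)$. Hence some $k\le T$ satisfies
$$\mathbb P(|I|=k,\ |S|=T-k)\ge3/(40T^{3/2}).$$
By conditional independence and Jensen's inequality, $(I,S)$ and $(J,S')$ both have these sizes with probability at least $1/(CT^3)$. That probability is at most $t^{2k}\rho^{-2T}\|K_k^\alpha\|/\|\mathcal M\|$, which proves the lower bound. ∎

We record a normalized form for later use. Put $F_0=F_{0,0}$, $a_j=\lambda_j/(\lambda_j+\rho)$ and $b_j=a_j(1-a_j)$. Dividing $M(u_j)$ by $(1+u_j)^2$ gives
$$F_{t,\alpha}(\rho)=F_0(\rho)+\frac12\sum_j\log\widetilde\Lambda_j,\qquad\widetilde\Lambda_j=\lambda_{\max}\begin{pmatrix}1-2(1-c)b_j&stb_j\\ stb_j&t^2a_j^2\end{pmatrix}.\tag{11}$$
At $t=0$ the best angle is $\alpha=0$. So $G(0)=\min F_0=F_0(\kappa)$, where $F_0$ is strictly convex in $\log\rho$.

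### A.4. Proof of Theorem 4.1 and Corollary 4.2

Maximize Lemma A.3 over $\alpha$, at $t=e^\epsilon$ and at $t=0$:
$$\max_k\big(k\epsilon+\tfrac12\log\omega_k\big)=G(e^\epsilon)+O(L_T),\qquad\tfrac12\log\omega_0=G(0)+O(L_T).\tag{12}$$
Subtracting and using (8) proves (2). The sequence $\Gamma_k$ is convex, so $\Gamma_k=\sup_\epsilon\{k\epsilon-\mathrm{Mem}(\epsilon)\}$. This gives the formula for $\Gamma_k$.

The determinant in (3) equals $\sum_{k\le T}e^{2nk\epsilon}\|\wedge^kQ_n\|_F^2$. Since $P_n^2=P_n$, we have $Q_{n+m}=(P_{n+m}\cdots P_n)Q_n$. So $\mathbb E\log\|\wedge^kQ_n\|$ is subadditive in $n$, and is therefore at least $-n\Gamma_k$. Keeping the best $k$ gives the lower bound.

For the upper bound, multiply the determinant by $D_0^2\cdots D_n^2$, and apply Jensen's inequality, (7) and Lemma A.1:
$$\mathbb E\log\det\big(I_d+e^{2n\epsilon}Q_n^\top Q_n\big)\le\log\sum_k\binom Tke^{2n(k\epsilon-\Gamma_k)}+(n+1)CL_T.$$
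The sum is at most $2^Te^{2n\,\mathrm{Mem}(\epsilon)}$, which proves (3).

By (5), $\theta_k\ge\theta_0\binom Tk/\binom dk$. Equality holds for $\Sigma=I_d$, because $B_k$ then has constant row sums. Lemma A.1 now gives Corollary 4.2(a).

Finally, $\omega_0=e_T(\lambda)^2$, attained at $\alpha=0$. Also $\omega_T=e_T(\lambda^2)$, attained at $\alpha=\pi/2$ by the rank-one matrix $(\lambda_I\lambda_J)$. So (8) gives (b). ∎

### A.5. Proof of Theorem 4.3

**Almost sure rate.** By Oseledets' theorem, $P_n\cdots P_1$ contracts at rate exactly $\gamma_1$ every vector outside a proper subspace, and this subspace is independent of $P_0$. For fixed $y\neq0$, the polynomial $D\,y^\top Pw_0$ in $X$ is nonzero, because rank-$T$ projections span the symmetric matrices. Hence $P_0w_0$ almost surely avoids that subspace.

**Lower bound on $e^{-2\gamma_1}$.** Fix $t$ with $t^{-2}<\theta_\star$ and $ta_+\ne1$. Divided by $d$, expression (11) converges locally uniformly in $\rho$ to
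$$f_\alpha(\rho)=f_*(\rho)+\tfrac12\int\log\widetilde\Lambda\,d\mu,\qquad f_*=\lim F_0/d.$$
The unique minimizer of $f_*$ is $\kappa$. By (9), the minima over $\rho$ converge too. We claim that $\min f_\alpha>f_*(\kappa)$ for some $\alpha$.

If $ta_+>1$, take $\alpha=0$. The second term is then $\int\log_+(t\lambda/(\lambda+\rho))\,d\mu$. It is nonnegative everywhere and positive at $\rho=\kappa$, which gives the claim.

If $ta_+<1$, second-order perturbation gives
$$\int\log\widetilde\Lambda\,d\mu=\alpha^2\int\Big(\frac{b^2}{t^{-2}-a^2}-b\Big)d\mu+O(\alpha^4),$$
uniformly for $\rho$ near $\kappa$, with $a,b$ evaluated at $\rho$. Since $a_+^2<t^{-2}<\theta_\star$, the coefficient of $\alpha^2$ is bounded below by a positive constant on a neighbourhood of $\kappa$. Outside that neighbourhood, $f_*-f_*(\kappa)$ is bounded below by a positive constant, while $\widetilde\Lambda\ge1-\alpha^2/4$. So a small $\alpha>0$ gives the claim.

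Thus $G(t)-G(0)$ is at least a positive multiple of $d$ for large $d$. By (2), $\mathrm{Mem}(\log t)>0$, that is, $e^{-2\gamma_1}>t^{-2}$. Let $t^{-2}\uparrow\theta_\star$.

**Upper bound.** Put $\overline B_{jl}=\mathbb EP_{jl}^2$. The argument for (7), without the weight $D^2$, gives $\mathbb E\|Q_n\|_F^2=\mathbf 1^\top\overline B^{\,n+1}\mathbf 1$. Hence $e^{-2\gamma_1}\le\|\overline B\|$.

Let $W=XX^\top$ and $W_{jl}=W-x_jx_j^\top-x_lx_l^\top$. We use two standard facts:

- Each fixed moment of $\|TW_{jl}^{-1}\|$ is bounded for large $T$, by the smallest singular value bound for rectangular Gaussian matrices.
- $\operatorname{tr}W^{-1}\to1/\kappa$ in probability, by the Marchenko–Pastur theorem (Bai and Silverstein, 2010).

By interlacing, $|\operatorname{tr}W_{jl}^{-i}-\operatorname{tr}W^{-i}|\le2\|W_{jl}^{-1}\|^i$ for $i=1,2$.

By Woodbury's identity, the $\{j,l\}$ block of $I_d-P$ is $(I_2+Y)^{-1}$, where $Y=(x_j,x_l)^\top W_{jl}^{-1}(x_j,x_l)$. Conditioning on $W_{jl}$ shows that, uniformly in $j\ne l$,
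$$Y-\operatorname{diag}(\lambda_j,\lambda_l)/\kappa\xrightarrow{\mathbb P}0,\qquad\mathbb EY_{12}^2\simeq\lambda_j\lambda_l\,\mathbb E\operatorname{tr}W^{-2}\asymp T^{-1},\qquad\mathbb EY_{12}^4=O(T^{-2}).$$
Evaluate $a_j,b_j$ at $\rho=\kappa$. Since $P_{jl}=Y_{12}/\det(I_2+Y)$ and $\lambda_j(1-a_j)^2=\kappa b_j$, we get
$$P_{jj}-a_j\xrightarrow{\mathbb P}0,\qquad\overline B_{jl}\simeq\eta\,b_jb_l\quad(j\ne l),$$
with $\eta$ independent of $j,l$. The identity $\sum_{l\ne j}P_{jl}^2=P_{jj}-P_{jj}^2$ forces $\eta\simeq1/\sum_lb_l$.

Fix $x>\theta_\star$ and put $h_j=b_j/(x-a_j^2)$, which is positive for large $d$. The definition of $\theta_\star$ gives $\eta\sum_lb_lh_l\le1+o(1)$. Therefore, uniformly in $j$,
$$(\overline Bh)_j\le(1+o(1))(a_j^2h_j+b_j)=(1+o(1))\,xh_j.$$
Hence $\limsup\|\overline B\|\le x$. Let $x\downarrow\theta_\star$. ∎

### A.6. Proof of Proposition 3.1

The noise term in (1) is Gaussian with covariance $\sigma_0^2N_n$, where
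$$\|X_n\|^{-2}P_n\preceq N_n\preceq\Big(\sum_{m\le n}\|X_m^\dagger\|^2\Big)P_n.$$
Both scalars are $e^{o(n)}$ almost surely, since $\log\|X\|$ and $\log\|X^\dagger\|$ are integrable. The mutual information is therefore
$$\tfrac12\log\det\big(I_d+\sigma_0^{-2}Q_n^\top N_n^\dagger Q_n\big)=\tfrac12\sum_{k\le T}\log\big(1+e^{2n(\epsilon-\gamma_k)+o(n)}\big)=n\,\mathrm{Mem}(\epsilon)+o(n).\qquad∎$$

## Appendix B. Proof of Theorem 5.1

Implied constants in this appendix may depend on $\beta$.

**Parts (a) and (b).** Put $\mathcal J(t,\alpha)=\int_0^\infty\ell_{t,\alpha}(x^{-\beta})\,dx$, so that $\mathcal J(0,0)=\pi/\sin(\pi/\beta)=\beta c_\beta$. Substitute $\rho=(yT)^{-\beta}$. The integrand is monotone and dominated by (9), so Riemann sums give
$$\frac1TF_{t,\alpha}(\rho)+\beta\log T\longrightarrow-\beta\log y+y\,\mathcal J(t,\alpha),\tag{13}$$
uniformly in $\alpha$ and locally uniformly in $y$.

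By (9), the left side is at least $-\beta\log y$. Keeping only the terms $j\le2T$, it is also at least $2\beta\log(y/2)-\beta\log y$. So the minimizing $y$ stays in a compact subset of $(0,\infty)$. The limit is minimized at $y=\beta/\mathcal J$, and hence
$$\frac{G(t)}T+\beta\log T\longrightarrow\beta+\beta\log\frac{\max_\alpha\mathcal J(t,\alpha)}\beta,\qquad\kappa\simeq(c_\beta/T)^\beta.$$
With (2), this proves the limit in (a).

By (12) and $\omega_0=e_T(\lambda)^2$,
$$\tfrac1T\log e_T(\lambda)=-\beta\log T+\beta+\beta\log c_\beta+o(1).$$
Apply this with $2\beta$ in place of $\beta$ as well. Corollary 4.2(b) gives
$$\Gamma_T/T\to\beta\log(c_\beta/c_{2\beta})=-\beta\log\cos(\pi/2\beta),$$
which is (b). The rates are nonnegative with bounded average, so their empirical laws are tight. When convex functions converge, their derivatives converge at every point where the limit is differentiable. This completes (a).

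**Part (c).** Let $\epsilon\to0$ with $T\epsilon^{1+1/\beta}\gg\log T$, and put $t=e^\epsilon$. For $\rho\asymp T^{-\beta}$, a Riemann sum gives
$$R(\rho):=\sum_j\log_+\frac{t\lambda_j}{\lambda_j+\rho}=\sum_j\big(\epsilon-\log(1+\rho j^\beta)\big)_+\simeq\frac{\beta}{\beta+1}\rho^{-1/\beta}\epsilon^{1+1/\beta}.$$
We show that $G(t)-G(0)\simeq R(\kappa)$.

*Lower bound.* Take $\alpha=0$, so that $F_{t,0}=F_0+R$, and fix $\delta>0$. For $\rho\le(1+\delta)\kappa$, we have $F_{t,0}(\rho)-G(0)\ge R((1+\delta)\kappa)$. For larger $\rho$, convexity and (13) show that $F_0(\rho)-G(0)$ is at least a positive multiple of $T$, while $R(\kappa)=o(T)$. Let $\delta\to0$ after $T\to\infty$.

*Upper bound.* Take $\rho=\kappa$ in (11), with any $\alpha$. We have $2(1-c)\ge s^2$, and $2stb\,v_0v_1\le\delta s^2b\,v_0^2+t^2b\,v_1^2/\delta$ for all real $v_0,v_1$ and $\delta>0$. Therefore
$$\widetilde\Lambda_j\le\max\{1-(1-\delta)s^2b_j,\ t^2(a_j^2+b_j/\delta)\}.$$
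We bound the terms of (11) as follows.

- If $a_j\le t^{-2}$, the choice $\delta=1$ gives $\widetilde\Lambda_j\le1$.
- Among these indices, $\asymp T$ have $a_j\in[\frac14,\frac12]$. For them, once $t^2\le7/6$, the choice $\delta=\frac12$ gives $\widetilde\Lambda_j\le1-3s^2/32$.
- There are $O(T\epsilon^{1/\beta})$ indices with $a_j>t^{-2}$. For them $b_j\le2\epsilon$, and $\widetilde\Lambda_j\le\max(1,t^2a_j^2)+stb_j$.

So there are constants $c_1,c_2>0$ such that
$$F_{t,\alpha}(\kappa)-G(0)\le R(\kappa)+c_1sT\epsilon^{1+1/\beta}-c_2s^2T\le R(\kappa)+O(T\epsilon^{2+2/\beta}).$$
This matches the lower bound.

The error in (2) is negligible, so for every fixed $x>0$,
$$\frac{\mathrm{Mem}(x/n)}{Tn^{-1-1/\beta}}\longrightarrow\frac{\beta}{\beta+1}\,\frac{x^{1+1/\beta}}{c_\beta}.$$
These functions of $x$ are convex, so their right derivatives at $x=1$ converge to $1/c_\beta$. This is (c). ∎

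## Appendix C. Auxiliary Lemma

**Lemma C.1.** *Let $z_1,\dots,z_m$ be iid $N(0,I_d)$ with $1\le m\le d$, and let $\xi=z_1\wedge\dots\wedge z_m$ be their vector of maximal minors. Let $\Phi=\sum_if_i^2\not\equiv0$ be a finite sum in which each $f_i$ is a real quadratic form in $\xi$, of any signature. Then*
$$\mathbb E\log\Phi\ge\log\mathbb E\Phi-C\log(em).$$

*Proof.* The ratio $\Phi/\mathbb E\Phi$ is a convex combination of the ratios $f_i^2/\mathbb Ef_i^2$ with $f_i\not\equiv0$. By concavity of the logarithm, it suffices to treat $\Phi=f^2$.

**Step 1: a formula for $\mathbb Ef^2$.** Let $\mathcal C_j\subset\wedge^j\mathbb R^d\otimes\wedge^j\mathbb R^d$ be the span of the tensors $\eta\otimes\eta$, where $\eta$ is a wedge of $j$ vectors. For $A\in\mathcal C_j$, put
$$f_A(z_1,\dots,z_j)=\big\langle A,(z_1\wedge\dots\wedge z_j)^{\otimes2}\big\rangle.$$
Then $f=f_A$ for some $A\in\mathcal C_m$. Norms of tensors below are Euclidean.

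Let $\iota_z$ be the adjoint of $\eta\mapsto z\wedge\eta$. It has norm at most $\|z\|$, and sends wedges of vectors to wedges of vectors. So $\tau_z=\iota_z\otimes\iota_z$ maps $\mathcal C_j$ to $\mathcal C_{j-1}$, and $f_A(z,\cdot)=f_{\tau_zA}$. The maps $\tau_z$ commute, because the $\iota_z$ anticommute. Put $\tau=\mathbb E\tau_{z_1}$ and $A_j=\tau^{m-j}A$. We claim that
$$\mathbb Ef_A^2=\sum_{j=0}^m\binom mj\,j!\,(j+1)!\,\|A_j\|^2.\tag{14}$$

For a quadratic form $p$ in one Gaussian vector, $\mathbb Ep(z)^2=(\mathbb Ep(z))^2+\mathbb E|p(\zeta)|^2$, where $\zeta$ is standard complex Gaussian. The polynomial $f_A$ is a quadratic form in each argument and is symmetric in its arguments. Integrating out all but $j$ arguments leaves $f_{A_j}$. Tensorizing the one-vector identity therefore gives
$$\mathbb Ef_A^2=\sum_j\binom mj\mathbb E|f_{A_j}(\zeta_1,\dots,\zeta_j)|^2.$$

Let $\eta_0$ be the wedge of the first $j$ coordinate vectors. The complexification of $\mathcal C_j$ is generated under $GL_d$ by the highest weight vector $\eta_0\otimes\eta_0$, so it is an irreducible representation of $U(d)$. The Hermitian form $B\mapsto\mathbb E|f_B(\zeta_1,\dots,\zeta_j)|^2$ is $U(d)$-invariant. By Schur's lemma, it is a multiple of $\|B\|^2$. Taking $B=\eta_0\otimes\eta_0$, the multiple is the fourth absolute moment of a $j\times j$ complex Gaussian determinant, which is $\prod_{i\le j}i(i+1)=j!\,(j+1)!$. This proves (14).

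**Step 2: one row has little influence.** Put $g(z)=\mathbb E[f^2\mid z_1=z]$. Formula (14), applied to $\tau_zA$, gives
$$g(z)=\sum_{j=1}^m\binom{m-1}{j-1}(j-1)!\,j!\,\|\tau_zA_j\|^2.$$
Thus $\sqrt g$ is the norm of a vector-valued polynomial. The derivative of $\tau_zA_j$ along a unit vector $y$ is $(\iota_y\otimes\iota_z+\iota_z\otimes\iota_y)A_j$. Since $A_j$ is symmetric in its two factors, this has norm at most $2\|(\mathrm{Id}\otimes\iota_z)A_j\|$.

On $\wedge^j\mathbb R^d$ we have $\mathbb E\,\iota_z^\top\iota_z=j\,\mathrm{Id}$. Using $\binom{m-1}{j-1}=\frac jm\binom mj$ and (14),
$$\mathbb E\|\nabla\sqrt g\|^2\le4\sum_j\binom{m-1}{j-1}(j!)^2\|A_j\|^2\le\frac4m\sum_j\binom mj\,j!\,(j+1)!\,\|A_j\|^2=\frac4m\,\mathbb Eg.$$
For $U=g(z_1)/\mathbb Eg$, the Gaussian Poincaré inequality now gives $\operatorname{Var}\sqrt U\le4/m$.

**Step 3: passage to logarithms.** Since $\mathbb EU=1$,
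$$\mathbb E(\sqrt U-1)^2=2(1-\mathbb E\sqrt U)\le2\operatorname{Var}\sqrt U\le8/m.$$
By Cauchy–Schwarz, $\mathbb E|U-1|\le C/\sqrt m$.

Polynomials $p\not\equiv0$ of degree at most 4 in Gaussian variables satisfy two dimension-free inequalities. Hypercontractivity gives $(\mathbb Ep^4)^{1/4}\le C\,\mathbb E|p|$. Carbery and Wright (2001) give $\mathbb P(|p|\le x\,\mathbb E|p|)\le Cx^{1/4}$ for all $x>0$. Applied to $U-1$ and $U$, they yield
$$\mathbb E(U-1)^4\le C/m^2,\qquad\mathbb E\log_+^2(1/U)\le C.$$
For all $u>0$, we have $u-1-\log u\le4(u-1)^2(1+\log_+(1/u))$. Taking expectations and using Cauchy–Schwarz gives $-\mathbb E\log U\le C/m$. That is,
$$\mathbb E\log g(z_1)\ge\log\mathbb Ef^2-C/m.$$
For almost every $z$, the function $f(z,\cdot)$ is a nonzero form of the same kind in $m-1$ vectors, with second moment $g(z)$. By induction, the total loss is at most $C\sum_{i\le m}1/i\le C\log(em)$. ∎
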